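# How many starts does PARAFAC need? Topological lower bounds and matching constructions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Restarting is the usual cure when a PARAFAC iteration stalls. In this work a *run* is any procedure whose factor matrices depend continuously on the data, such as a fixed number of regularized alternating least squares steps from a given start. The data are real $I\times J\times K$ arrays with $R$ factors and factor matrices of full column rank, where $R\le I\le J\le K$ and $J\ge2$. The least number of $R$-factor runs such that each array is fitted by one of them is shown to be $R(I+J-R-1)+1$ if $K\ge R(I+J-R)$. For every $K$ more than half of this number is needed. With fewer runs than these bounds require, some array with orthonormal loadings leaves a residual sum of squares of at least $1/2$ in every run. Allowing $q$ extra factors and a residual $m$ on the orthonormal arrays divides the required number by $q+m+1$, up to absolute constants, provided that $q+m+1\le R/512$. All bounds concern the worst case.

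KEY WORDS: Borsuk–Ulam theorem; CANDECOMP; degeneracy; overfactoring; restarts; swamps

## 1. INTRODUCTION

The CANDECOMP/PARAFAC model [1,2] with $N$ factors is the three-way array

$$X=[A,B,C]=\sum_{j=1}^N t_j,\qquad t_j=a_j\otimes b_j\otimes c_j \tag{1}$$

It is fitted to a given array $T$ by minimizing $Q=\|X-T\|^2$.

Paatero [3] constructed $2\times2\times2$ tasks in which a degenerate region separates the starting point from a non-degenerate exact solution. In his experiments regularization helped with some tasks, while on another both of the tested algorithms failed. He described such starts as lying in a shadow, and recommended repeating the computation from other starts. One may hope that a better algorithm, or a better rule for choosing the start, would make repetition unnecessary.

This work determines how far such improvements can go when the computation is continuous in the data. For two-factor $2\times2\times2$ arrays, three runs are necessary and sufficient (Sections 3 and 4). In general the number is of order $RJ$, and it is found exactly when the third mode is long. The arrays that cause the failures are perfectly conditioned. Section 6 shows how restarts can be traded for extra factors. Section 7 shows that an obstruction remains when the signs of the loadings are disregarded.

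### 1.1. Notation

All arrays are real, and norms are Euclidean. Throughout, $R\le I\le J\le K$ and $J\ge2$. True factors are indexed by $r$ and fitted factors by $j$. Contraction with a vector $x$ in the first mode is written $X(x,\cdot,\cdot)$, and similarly in the other modes. Define

$$d(n)=\sum_{r=1}^R(n-r),\qquad D=d(I)+d(J)=R(I+J-R-1) \tag{2}$$

Then $d(J)\ge D/2$ and $d(J)\ge R(J-1)/2$.

The *polar factor* of a matrix $M$ of full column rank is $M(M^{\mathsf T}M)^{-1/2}$. It has orthonormal columns and is continuous in $M$. Taking it commutes with permutations and sign changes of columns.

### 1.2. Terminology

An array is *regular* if it has an $R$-factor representation whose three factor matrices have full column rank. It is *orthonormal* if it equals $[U,V,W]$, where each matrix has $R$ orthonormal columns $u_r$, $v_r$, $w_r$. Each factor then contributes one unit to the total sum of squares. The orthonormal arrays form a compact set.

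A *run* with $N$ factors is a continuous map $T\mapsto(A,B,C)$, the matrices having $N$ columns. For the lower bounds it need only be defined on the orthonormal arrays. Examples are any fixed number of steps of ridge-regularized alternating least squares (ALS), of gradient descent with prescribed step lengths, or of Gauss–Newton with prescribed positive damping. The start may be fixed, for instance by a pseudorandom seed, or may be any continuous function of $T$. Different runs may use different algorithms.

For an array $t=a\otimes b\otimes c$ and a unit vector $v$, put

$$g(t,v)=\max\{0,\ 2\|t(\cdot,v,\cdot)\|^2-\|t\|^2\} \tag{3}$$

This is positive exactly when $t\ne0$ and $b$ makes an angle of less than $45^\circ$ with the line of $v$. A model *identifies* factor $r$ of an orthonormal array if $g(t_j,v_r)>0$ for exactly one $j$. No $j$ can satisfy this inequality for two values of $r$.

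### 1.3. Previous work

Swamps were described by Mitchell and Burdick [4], and regularization against them by Rayens and Mitchell [5]. Paatero's evidence for shadows [3] is numerical. Wang *et al.* [6] constructed false local minima for overfactored symmetric models. Arvanitakis *et al.* proved that ALS from a random start succeeds with $O(R^2)$ factors [7], and asked whether fewer suffice [8]. These works concern particular algorithms or object functions. No earlier algorithm-independent bound on the number of PARAFAC starts is known to the author.

The idea of bounding algorithms by the Schwarz genus [9] of a covering is due to Smale [10], who applied it to polynomial roots. The Borsuk–Ulam theorem used in Section 3.2 is implicit in Fadell and Husseini [11] and explicit in Chan *et al.* [12]. The corresponding genus of the Stiefel manifold was computed by Blagojević and Karasev [13].

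To apply topology one must show that a moderately good model identifies the true factors, even if its own factors are allowed to diverge. Related results include the robust version of Kruskal's theorem for bounded decompositions [14], existence of best approximations near a low-rank array [15], and partial uniqueness of exact decompositions with extra terms [16]. The estimates needed here are proved in Sections 2 and 6.1.

## 2. MODELS THAT FIT BETTER THAN THE NEAREST DEGENERATE ARRAY

**Lemma 1.** *Let $T=[U,V,W]$ be orthonormal, and let an $R$-factor model have $Q<1/2$. Then its loadings are non-zero. After renumbering its factors, each of $\cos^2(a_r,u_r)$, $\cos^2(b_r,v_r)$ and $\cos^2(c_r,w_r)$ is at least $1-Q$. In particular, all factors are identified.*

*Proof.* A unit vector $x$ in the column space of $U$ has $\|T(x,\cdot,\cdot)\|=1$. It cannot be orthogonal to all $a_j$, since that would give $Q\ge1$. Hence $U^{\mathsf T}A$ is non-singular, and the same holds in the other modes.

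Let $x_j$ be a unit vector in the column space of $U$ that is orthogonal to all columns of $A$ except $a_j$. Then $X(x_j,\cdot,\cdot)$ is a multiple of $b_jc_j^{\mathsf T}$. Projecting the second mode orthogonally to $b_j$ annihilates it. Applying the same operations to $T$ gives

$$\sum_r\langle x_j,u_r\rangle^2\cos^2(b_j,v_r)\ge1-Q>\tfrac12 \tag{4}$$

The left side is the inner product of two non-negative vectors $p$ and $p'$, each with sum at most one. Each therefore has an element of size at least $1-Q$. These elements have the same index, because $p_r>1/2>p'_r$ would give

$$\langle p,p'\rangle\le p_rp'_r+(1-p_r)(1-p'_r)<\tfrac12$$

Equation (4) also holds with $c_j,w_r$ in place of $b_j,v_r$. Thus $x_j$, $b_j$ and $c_j$ share a dominant index $\pi(j)$. Interchanging the first two modes shows that $a_j$ shares it too.

If $\pi(j)=\pi(j')$ with $j\ne j'$, then the orthogonal vectors $x_j$ and $a_{j'}$ both make angles of less than $45^\circ$ with one line. This is impossible, so $\pi$ is a permutation. ∎

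### 2.1. Discussion of the value 1/2

The proof gives $|\cos(x_j,a_j)|\ge1-2Q$, and hence $\|t_j\|\le(1+\sqrt Q)/(1-2Q)$. Factors cannot diverge while $Q$ stays below a constant smaller than $1/2$.

For $R\ge2$ they can diverge at $1/2$. Put $u_\pm=(u_1\pm u_2)/\sqrt2$, and define $v_\pm$ and $w_\pm$ likewise. The first two factors of $T$ sum to

$$\tfrac1{\sqrt2}\,(u_+\otimes v_+\otimes w_++u_+\otimes v_-\otimes w_-+u_-\otimes v_+\otimes w_-+u_-\otimes v_-\otimes w_+)$$

Deleting the first term costs $Q=1/2$ and leaves the degenerate array of Reference [3], Equation (7).

### 2.2. Continuity of the exact solution

Let $\mathcal P$ be the set of triples $(A,B,C)$ of full column rank $R$ in which $A$ and $B$ have unit columns. Let $G$ be the finite group generated by permutations of the factors and by the sign changes

$$(a_r,b_r,c_r)\mapsto(\sigma a_r,\tau b_r,\sigma\tau c_r),\qquad\sigma,\tau=\pm1 \tag{5}$$

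Suppose that regular arrays $T_\nu$ converge to a regular array $T$. Invertible transformations of the three modes make $T$ orthonormal. Lemma 1, with $Q\to0$, then shows that the directions of the loadings converge after renumbering. Hence representatives in $\mathcal P$ can be chosen with $A_\nu\to A$ and $B_\nu\to B$. The matrices $C_\nu$ converge too, since they solve linear systems whose limit has full column rank.

Taking $T_\nu=T$ gives the familiar uniqueness up to $G$. It follows that every continuous $G$-invariant function on $\mathcal P$ is a continuous function of the regular array $[A,B,C]$.

## 3. ARRAYS THAT DEFEAT ALL RUNS

**Theorem 1.** *Let $L$ runs with $R$ factors be given. In each of the following cases there is an orthonormal array for which every run has $Q\ge1/2$:*

*(a) $L\le d(J)$;*

*(b) $L\le D$, and either $K\ge R(I+J-R)$ or $I=J=K=R=2$;*

*(c) $L\le D-R(R-1)/2$, $J\ge2R-1$, and $J\le2^e\le K$ for some integer $e$.*

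### 3.1. The topological tool

Let $F(n)$ be the space of $n\times R$ matrices with orthonormal columns, taken up to column signs. It is a closed manifold of dimension $d(n)$, built as a tower of projective bundles with fibers $\mathbb{RP}^{n-1},\dots,\mathbb{RP}^{n-R}$.

Column $r$ spans a line bundle, whose first Stiefel–Whitney class is denoted by $\xi_r$. This class comes from $\mathbb{RP}^{n-1}$, so $\xi_r^n=0$. By the Leray–Hirsch theorem the monomials

$$\xi_1^{e_1}\cdots\xi_R^{e_R},\qquad0\le e_r\le n-r \tag{6}$$

form a basis of the cohomology modulo 2.

A continuous function that is odd in column $r$ and even in the other columns is a section of the $r$th line bundle. Sections of real line bundles have a common zero whenever the product of their first Stiefel–Whitney classes is non-zero [17]. In particular, if $n-r$ such functions are given for each $r$, then all $d(n)$ functions have a common zero.

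These facts are applied to the functions

$$f_r^B=\sum_jg(t_j,v_r)\langle b_j,v_r\rangle \tag{7}$$

where $t_j$ and $b_j$ are the output of a run for $T=[U,V,W]$. Changing the signs of both $v_r$ and $w_r$ leaves $T$, and hence the output, unchanged. It therefore reverses the sign of $f_r^B$. If factor $r$ is identified, exactly one term of (7) is non-zero, so $f_r^B\ne0$.

The functions $f_r^A$ are defined in the same way in the first mode. By Lemma 1, an $R$-factor run has $Q\ge1/2$ wherever one of its functions $f_r^A$, $f_r^B$ vanishes.

### 3.2. Arbitrary dimensions

Case (a) follows from Lemma 1 and the next statement, which is needed again in Section 6.

**Lemma 2.** *For any $L$ runs, with any number of factors, there is an orthonormal array for which each run fails to identify at least $\lfloor d(J)/\max(L,J-1)\rfloor$ factors.*

*Proof.* By repeating runs, assume $L\ge J-1$. Fix $U$, let $V$ vary, and let $W$ be $V$ padded with zero rows. Then $T$ does not depend on the column signs of $V$.

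Write down the index 1 repeated $J-1$ times, then the index 2 repeated $J-2$ times, and so on up to $R$. Deal this list cyclically to the runs. Each run receives at least $\lfloor d(J)/L\rfloor$ indices, and they are distinct because $L\ge J-1$.

For each index $r$ dealt to a run, take the function $f_r^B$ of that run. By Section 3.1 these functions have a common zero. There no run identifies any factor dealt to it. ∎

### 3.3. A long third mode, and the 2 × 2 × 2 array

For case (b), a continuous orthonormal matrix $W(U,V)$ is constructed so that changing the sign of $u_r$ or of $v_r$ changes the sign of $w_r$ and nothing else.

The $I\times J$ matrices of unit norm and rank at most $R$ form a semialgebraic set of dimension $R(I+J-R)-1$. Annihilating one of them imposes $K$ independent conditions on a linear map $\Lambda:\mathbb R^{I\times J}\to\mathbb R^K$. If $K\ge R(I+J-R)$, a generic $\Lambda$ therefore annihilates none. The vectors $\Lambda(u_rv_r^{\mathsf T})$ are then independent for all $U,V$. Take $W$ to be their polar factor.

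If $I=J=K=R=2$, regard the loadings as complex numbers and put $w_1=u_1v_1$ and $w_2=\mathrm i\,u_2v_2$. These are orthonormal, since $u_2v_2=\pm u_1v_1$.

In both situations $T=[U,V,W(U,V)]$ is a function on $F(I)\times F(J)$. Write $\xi_r$ and $\eta_r$ for the classes of the two manifolds. By the Künneth formula,

$$\prod_r\xi_r^{I-r}\eta_r^{J-r}\ne0$$

This is a product of $D$ classes, and one run is assigned to each. Use $f_r^A$ for a run assigned to $\xi_r$ and $f_r^B$ for a run assigned to $\eta_r$. At a common zero every run has $Q\ge1/2$. This proves (b).

### 3.4. A power of two between J and K

For case (c), extend the runs continuously to all arrays by Tietze's theorem. Let $U,V$ be orthonormal, and let $w_1,\dots,w_R$ be arbitrary unit vectors.

Modulo the sign changes (5), these data form a tower $Y$ of sphere bundles over $F(I)\times F(J)$. The Euler classes modulo 2 are $(\xi_r+\eta_r)^K$. They vanish, because

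$$(\xi_r+\eta_r)^{2^e}=\xi_r^{2^e}+\eta_r^{2^e}=0$$

By the Gysin sequence, the cohomology of $F(I)\times F(J)$ injects into that of $Y$.

The functions $\langle w_r,w_s\rangle$ with $r<s$ are sections of line bundles whose classes have the product

$$\Delta=\prod_{r<s}(\xi_r+\eta_r+\xi_s+\eta_s)$$

The part of $\Delta$ free of the $\xi_r$ is the Vandermonde polynomial in the $\eta_r$. Its exponents are at most $R-1\le J-R$, so it is a non-empty sum of distinct basis monomials. Thus $\Delta\ne0$.

By Poincaré duality on $F(I)\times F(J)$, some monomial of degree $D-R(R-1)/2$ has a non-zero product with $\Delta$. Assign the runs to its classes as before. The chosen functions and all the $\langle w_r,w_s\rangle$ have a common zero on $Y$. There $T$ is orthonormal and every run has $Q\ge1/2$. This completes the proof of Theorem 1. ∎

## 4. CONSTRUCTION OF RUNS THAT FIT ALL REGULAR ARRAYS

**Theorem 2.** *Let $q,m\ge0$ be integers with $L(q+m+1)>D$. There are $L$ runs with $R+q$ factors such that, for every orthonormal array, one of them has $Q\le m$. If $m=0$, every regular array is fitted exactly by one of the runs.*

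With $q=m=0$, Theorems 1 and 2 show that the least number of runs lies between $d(J)+1$ and $D+1$. It equals $D+1$ for the dimensions in Theorem 1(b), and so it is three for two-factor $2\times2\times2$ arrays. The runs below are built from the exact solution. They establish sharpness and are not proposed as practical algorithms.

### 4.1. Allocating true factors to slots

Call the $N$ fitted factors *slots*. Label the $4R$ signed versions (5) of the true factors by $\kappa=(r,\sigma,\tau)$. An *allocation* is a non-negative matrix $\theta=(\theta_{j\kappa})$ with two properties:

- each slot $j$ has at most one non-zero element;
- for each $r$, the elements whose labels belong to factor $r$ sum to one.

Let $H_N$ be the space of allocations. The group $G$ acts on it by permuting labels.

Given a point of $\mathcal P$ and an allocation, give slot $j$ the loadings

$$\sum_{\kappa=(r,\sigma,\tau)}\theta_{j\kappa}^{1/3}\,(\sigma a_r,\tau b_r,\sigma\tau c_r) \tag{8}$$

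This is an exact model of $[A,B,C]$. It is continuous in both arguments, and unchanged when $G$ acts on both.

The space $H_N$ is a signed version of a complex of homomorphisms between complete graphs [18]. The property needed here is that *the inclusion of $H_N$ in $H_{N+1}$, by adding an empty slot, is homotopic to a constant*.

To verify this, number the new slot 0 and proceed in stages $r=1,\dots,R$. At the beginning of stage $r$, the factors $1,\dots,r-1$ lie entirely in the slots $0,\dots,r-2$, and slot $r-1$ is empty. Let $\omega_j$ be the share of factor $r$ in slot $j$ at that moment.

First transfer factor $r$ linearly to slot $r-1$, with label $(r,+,+)$. Next, for every label $\kappa$ of another factor, transfer linearly the amount $\omega_j\theta_{r\kappa}$ from slot $r$ to each slot $j\ne r$. If $\theta_{r\kappa}>0$, then $\omega_r=0$. Hence all of slot $r$ is transferred, and the receiving slots have just been emptied.

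Both operations stay within $H_{N+1}$ and are polynomial in $\theta$. Afterwards slot $r$ is empty, as required for the next stage. The final allocation does not depend on the initial one.

### 4.2. Proof of Theorem 2

Write $G^{*n}$ for the join of $n$ copies of $G$, and $\Phi_s$ for the homotopy just constructed. The formula

$$(1-s)\theta\oplus s\gamma\ \mapsto\ \gamma\,\Phi_s(\gamma^{-1}\theta),\qquad\gamma\in G,\quad0\le s\le1$$

defines a continuous equivariant map from the join $H_N*G$ to $H_{N+1}$. Starting from an orbit in $H_R$, induction gives an equivariant map $G^{*(q+1)}\to H_{R+q}$.

Let $m=0$. Taking the polar factors of $A$ and $B$ maps $\mathcal P$ equivariantly to the manifold of pairs $(U,V)$. This manifold has dimension $D$, and $G$ acts freely on it. Since $L(q+1)\ge D+1$, the join $G^{*L(q+1)}$ is $(D-1)$-connected. An equivariant map from the manifold to this join is therefore obtained by extending over one orbit of cells at a time [9].

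Composition gives an equivariant map

$$\mathcal P\to(H_{R+q})^{*L},\qquad(A,B,C)\mapsto\lambda_1\theta^1\oplus\cdots\oplus\lambda_L\theta^L$$

The weights $\lambda_\ell\ge0$ are continuous, invariant, and sum to one. The allocation $\theta^\ell$ is continuous where $\lambda_\ell>0$.

Let run $\ell$ return the loadings (8) of $\theta^\ell$ multiplied by $\min(1,L\lambda_\ell)$, and zero where $\lambda_\ell=0$. This is a continuous invariant function on $\mathcal P$, so it is a run by Section 2.2. For every array some $\lambda_\ell\ge1/L$, and that run is exact.

For $m>0$, use this construction with $R+q+m$ slots and delete the last $m$. In the run that was exact, let $\omega_r\le1$ be the deleted share of factor $r$. For an orthonormal array, $Q=\sum_r\omega_r^2\le\sum_r\omega_r\le m$. ∎

## 5. CONSEQUENCES FOR ITERATIVE ALGORITHMS

For a descent method, additional iterations do not help.

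**Corollary.** *Let $L$ satisfy one of the conditions of Theorem 1. Suppose that, for every $\nu$, the $\nu$th iterate from each of $L$ starts is an $R$-factor run. Suppose also that the object function is continuous, is at least $Q$, and never increases during the iteration. Then there is one orthonormal array for which the object function is at least $1/2$ at every step from every start.*

*Proof.* Let $Z_\nu$ be the set of orthonormal arrays for which all $L$ values at step $\nu$ are at least $1/2$. These sets are compact and decreasing, and they are non-empty by Theorem 1. Hence they have a common point. ∎

The corollary applies to proximal ALS, with object function $Q$. It also applies to ridge ALS with Paatero's object function $Q+\lambda(\|A\|^2+\|B\|^2+\|C\|^2)$, whose value at the true solution is only $3R\lambda$. For unregularized ALS the conclusion holds unless a singular normal matrix occurs for some orthonormal array.

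Algorithms that pivot or sort eigenvectors need not be continuous. For them Theorem 1 bounds the number of branches. Indeed, suppose that the orthonormal arrays are divided into $L$ locally closed sets, on each of which the output is continuous and has $Q<1/2$. By Tietze's theorem each output extends to an open neighborhood on which $Q<1/2$. Shrinking this open cover to a closed cover and extending again gives $L$ runs, one of which has $Q<1/2$ for each array.

## 6. MODELS WITH EXTRA FACTORS

In Theorem 2, extra factors and tolerated error both reduce the number of runs. The rate of exchange is optimal up to a constant, as long as both are small compared with $R$.

**Theorem 3.** *For any $L$ runs with $R+q$ factors, $q\ge0$, there is an orthonormal array for which every run has*

$$Q+q\ge\frac1{256}\left\lfloor\frac{d(J)}{\max(L,J-1)}\right\rfloor \tag{9}$$

*Let $q,m\ge0$ be integers with $q+m+1\le R/512$. Let $L^*$ be the least number of runs with $R+q$ factors such that one of them has $Q\le m$ for each orthonormal array. Then*

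$$\frac{D}{512(q+m+1)}<L^*\le\frac{D}{q+m+1}+1 \tag{10}$$

Inequality (9) follows from Lemma 2 and Lemma 3 below. Applied to $L^*$ runs, it gives

$$\frac{d(J)}{\max(L^*,J-1)}<256(q+m+1)\le\frac R2\le\frac{d(J)}{J-1}$$

The maximum must therefore be $L^*$, and $d(J)\ge D/2$ gives the lower bound in (10). The upper bound is Theorem 2.

### 6.1. The number of unidentified factors

Lemma 1 fails with even one extra factor. The extra factor can restore the term deleted in Section 2.1, giving $Q\to0$ with two diverging factors. The next lemma limits how many true factors can be lost in this or any other way.

**Lemma 3.** *A model with $R+q$ factors, $q\ge0$, fails to identify at most $256(Q+q)$ factors of an orthonormal array.*

The proof splits the fitted factors at random into two sets. Its second step uses a Fourier argument of the kind that recognizes Boolean functions depending on one variable [19,20].

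*Proof.* For $S\subseteq\{1,\dots,R+q\}$, let $P^A_S$ be the orthogonal projector onto the span of the $a_j$ with $j\in S$. Put $\alpha_r^A(S)=\|P^A_Su_r\|^2$. Define $\alpha_r^B$ and $\alpha_r^C$ similarly, and let $\alpha_r$ be the mean of the three.

Each of these functions increases with $S$ and takes values in $[0,1]$. Its sum over $r$ is at most $|S|$, and that sum grows by at most one when an element is added to $S$. Expectations below refer to a uniformly random $S$.

*Step 1: complementary sets.* Project the first mode orthogonally to all $a_j$ with $j\in S$, and the second mode orthogonally to all $b_j$ with $j\in S^c$. This annihilates $X$. The same argument applies to any two different modes $M,M'$. Since the loadings of $T$ in the remaining mode are orthonormal,

$$\sum_r\bigl(1-\alpha_r^M(S)\bigr)\bigl(1-\alpha_r^{M'}(S^c)\bigr)\le Q$$

Expanding the product gives $\sum_r\alpha_r^M(S)\alpha_r^{M'}(S^c)\le Q+q$.

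For fixed $r$ put $x_M=2\alpha_r^M(S)-1$ and $y_M=1-2\alpha_r^M(S^c)$. Adding the two inequalities yields

$$\sum_r(1-x_My_{M'})\le4Q+2q \tag{11}$$

The mean of the six numbers $x_M,y_M$ is

$$\varphi_r(S)=\alpha_r(S)-\alpha_r(S^c)$$

Put $p=(x+y)/2$ and $z=(x-y)/2$. Then $\|p\|^2+\|z\|^2\le3$ and $\|p\|^2\ge3\varphi_r^2$. Hence

$$\sum_{M\ne M'}x_My_{M'}=9\varphi_r^2-\Bigl(\sum_Mz_M\Bigr)^2-\|p\|^2+\|z\|^2\le3+3\varphi_r^2$$

Write $\rho_r=\mathbb E\varphi_r^2\le1$. Summing (11) over the six ordered pairs of modes now gives

$$\sum_r\rho_r\ge R-8Q-4q \tag{12}$$

*Step 2: selecting one fitted factor.* The discrete derivative

$$\partial_j\varphi_r=\tfrac12\bigl(\varphi_r(S\cup j)-\varphi_r(S\setminus j)\bigr)$$

lies in $[0,1]$. Its expectation is the Fourier–Walsh coefficient

$$\mu_{rj}=\hat\varphi_r(\{j\})=\mathbb E\bigl[\alpha_r(S\cup j)-\alpha_r(S\setminus j)\bigr]$$

Put $s_r=\sum_j\mu_{rj}$. Since $\sum_r\mu_{rj}\le1$, one has $\sum_rs_r\le R+q$. Parseval's identity gives

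$$\sum_\Gamma|\Gamma|\,\hat\varphi_r(\Gamma)^2=\sum_j\mathbb E(\partial_j\varphi_r)^2\le s_r$$

Because $\varphi_r(S^c)=-\varphi_r(S)$, only sets $\Gamma$ of odd size occur. Therefore

$$s_r\ge\rho_r,\qquad s_r\ge3\rho_r-2\sum_j\mu_{rj}^2$$

Let $\mu_r=\max_j\mu_{rj}$, attained at $j(r)$. Then $\sum_j\mu_{rj}^2\le\mu_rs_r\le\mu_r+s_r-\rho_r$, and so $\mu_r\ge(5\rho_r-3s_r)/2$. By (12),

$$\sum_r\mu_r\ge R-20Q-\tfrac{23}2q$$

Also $\mathbb E\alpha_r(S\setminus j(r))=\mathbb E\alpha_r(S)-\mu_r/2$, and $\sum_r\mathbb E\alpha_r(S)\le(R+q)/2$. It follows that

$$\sum_r\mathbb E\bigl(\alpha_r^A+\alpha_r^B+\alpha_r^C\bigr)(S\setminus j(r))\le30Q+19q \tag{13}$$

*Step 3: recovering the loading.* Fix $r$, write $j=j(r)$, and put

$$\tilde u_r=u_r-P^A_{S\setminus j}u_r,\qquad\tilde w_r=w_r-P^C_{S^c\setminus j}w_r$$

Contraction with these two vectors annihilates every fitted factor except $j$. Thus $X(\tilde u_r,\cdot,\tilde w_r)$ is a multiple of $b_j$.

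Write $\beta=\alpha_r^A(S\setminus j)$, $\beta'=\alpha_r^C(S^c\setminus j)$ and $\zeta=(1-\beta)(1-\beta')$. The $u_r$ coordinate of $\tilde u_r$ is $1-\beta$, and the rest of $\tilde u_r$ has squared norm $\beta(1-\beta)$. The same holds for $\tilde w_r$ with $\beta'$. Using $\beta\beta'\le1-\zeta$,

$$\|T(\tilde u_r,\cdot,\tilde w_r)-v_r\|^2\le(1-\zeta)^2+\beta\beta'\zeta\le1-\zeta\le\beta+\beta'$$

Let $E=X-T$, and let $\delta_r$ be the distance from $v_r$ to the line of $b_j$, with $\delta_r=1$ if $t_j=0$. Since $\|\tilde w_r\|\le1$,

$$\delta_r^2\le2(\beta+\beta')+2\|E(\tilde u_r,\cdot,\cdot)\|^2$$

The set $S\setminus j$ is distributed as $S$ conditioned on $j\notin S$, an event of probability $1/2$. Bessel's inequality therefore gives

$$\sum_r\mathbb E\|E(\tilde u_r,\cdot,\cdot)\|^2\le2\,\mathbb E\sum_r\|E(u_r-P^A_Su_r,\cdot,\cdot)\|^2\le2Q$$

Together with (13), this yields $\sum_r\delta_r^2\le64Q+38q$.

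*Step 4: counting.* Let $n_0$ be the number of $r$ for which no $j$ has $g(t_j,v_r)>0$. Each such $r$ has $\delta_r^2\ge1/2$, so $n_0\le128Q+76q$.

Let $n_2$ be the number of $r$ with at least two such $j$. Each $j$ serves at most one $r$, so $R-n_0+n_2\le R+q$. Hence

$$n_0+n_2\le2n_0+q\le256(Q+q)\qquad∎$$

## 7. RUNS THAT DISREGARD SIGNS

The signs of the loadings have no physical meaning, and one might suspect that the lower bounds rest on them alone. Define a *weak run* to be a continuous map from $T$ to the list of terms $(t_1,\dots,t_N)$. Scales and signs of the loadings may now jump freely.

**Theorem 4.** *Consider weak runs with $R\ge2$ factors.*

*(a) Let $I\ge4$, $h=\lfloor R/2\rfloor$ and $d'=h(I-R)+h(h-1)/2$, so that $d'\ge RI/36$. For any $L\le d'$ weak runs, some orthonormal array gives $Q\ge1/2$ in all of them.*

*(b) There are $d(I)+1$ weak runs such that each regular array is fitted exactly by one of them.*

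*(c) Let $R=2$, $I\ge17$ and $K\ge2I-1$. The least number of weak runs needed to reach $Q<1/2$ on every orthonormal array equals the least dimension of a Euclidean space in which $\mathbb{RP}^{I-1}$ embeds smoothly. The same number suffices for exact fits of all regular arrays.*

*Proof.* For two true second-mode loadings $v,v'$ put

$$f(v,v')=\sum_{j,j'}(j-j')\,g(t_j,v)\,g(t_{j'},v') \tag{14}$$

This changes sign when $v$ and $v'$ are interchanged. It is non-zero when both factors are identified.

(a) Regard $\mathbb R^I$ as a subspace of all three modes. Fix orthonormal vectors $e_1,\dots,e_{R-h}$. Let $z_1,\dots,z_h$ be a variable orthonormal set in their orthogonal complement, which has dimension $n=I-R+h$. Then

$$\sum_{r=1}^h(n-r)=d'\ge hn/4\ge RI/36$$

Put $p_r^\pm=(e_r\pm z_r)/\sqrt2$. Let $T$ be the sum of $p\otimes p\otimes p$ over these $2h$ vectors, together with $p=e_{h+1}$ if $R$ is odd. This orthonormal array does not depend on the signs of the $z_r$.

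For any weak run, $f(p_r^+,p_r^-)$ is odd in $z_r$ and even in the other columns. Assign $n-r$ runs to index $r$, repeating runs if necessary. Section 3.1, with $h$ columns, gives a common zero. There every run has $Q\ge1/2$ by Lemma 1.

(b) Repeat Section 4.2 with $q=m=0$ and with labels that carry no signs. The group is now the permutation group alone. It acts freely on $F(I)$, which has dimension $d(I)$.

(c) Let $\Omega$ be the space of ordered pairs of distinct lines through the origin of $\mathbb R^I$. Let $L_0$ be the least $L$ for which there is a continuous map $\psi:\Omega\to S^{L-1}$ that changes sign when the lines are interchanged. For $I\ge17$, $L_0$ is the embedding dimension of $\mathbb{RP}^{I-1}$ (González and Landweber [21], Theorems 1.3 and 1.4, based on a theorem of Haefliger).

Given such a map, evaluate it at the two first-mode lines of a regular array. Let weak run $\ell$ order the two true terms so that $\psi_\ell>0$ and multiply them by $\min(1,\sqrt L\,|\psi_\ell|)$, returning zero where $\psi_\ell=0$. This is continuous by Section 2.2. Some coordinate has $|\psi_\ell|\ge1/\sqrt L$, and that run is exact.

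Conversely, take a pair in $\Omega$, and let $U$ be the polar factor of unit vectors spanning its lines. Let $V$ be $U$ padded with zero rows. Regard $u_1,u_2$ as coefficient vectors of polynomials. Their squares are independent vectors in $\mathbb R^{2I-1}\subseteq\mathbb R^K$, and $W$ is taken to be their polar factor.

The array $[U,V,W]$ depends continuously on the unordered pair of lines alone. If one of $L$ weak runs always has $Q<1/2$, their functions $f(v_1,v_2)$ have no common zero. Normalizing the vector of these functions gives a map $\psi$, so $L\ge L_0$. ∎

## 8. CONCLUSIONS

Paatero recommended restarting on the evidence of two algorithms. For a worst-case guarantee with $R$ factors, restarting has been shown to be necessary for every continuous algorithm. When $K\ge R(I+J-R)$, the least possible number of runs is exactly $R(I+J-R-1)+1$. For other dimensions it is determined within a factor of two, and within an additive $R(R-1)/2$ under the conditions of Theorem 1(c). Extra factors are an alternative remedy, with the rate of exchange (10) in the stated range. The constants in Section 6 have not been optimized.

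The defeating array is chosen after the runs have been fixed. The results therefore do not bound the probability that a random start fails on a given array, and they do not answer the question of Reference [8]. Nor do they assert that a stalled run is degenerate, since it may also be held at a saddle point. The exact number of runs for general cubic arrays, and the rate of exchange when $q$ exceeds a small fraction of $R$, remain open.
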